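# A short proof of the fixed point theorems for directional cycles in threshold-linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional cycles are network architectures proposed by Parmelee, Londono Alvarez, Curto and Morrison as a source of sequential activity in combinatorial threshold-linear networks (CTLNs). They proved that every fixed point support of a directional cycle contains an undirected cycle through all the components. When the components are also simply-embedded, they showed that the support is a union of component fixed point supports, one from each component. We prove these results directly from the fixed point equation, without determinants or a nondegeneracy assumption. The cycle we obtain is directed and never steps back to the preceding component. One application of Brouwer's theorem then gives the converse that they conjectured: in a simply-embedded directional cycle, every such union is a fixed point support.

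## 1. Introduction

A recurrent network dominated by inhibition can activate its neurons in a repeating order even when its input is constant. CTLNs are a convenient model for relating this order to connectivity, since each network is specified by a directed graph and three parameters. In simulations their attractors are closely associated with certain unstable fixed points. This has motivated *graph rules*, which constrain the fixed points using only the graph [1, 2].

The main result of [1] is such a rule for simply-embedded directional cycles (Theorem 1.5 there). It combines a theorem on directional cycles with one on simply-embedded partitions (Theorems 1.2 and 1.4 there). We give short, self-contained proofs of all three.

**Mathematical setup**

Let $G$ be a directed graph on $[n]=\{1,\dots,n\}$ with no loops or repeated edges. Two nodes may be joined in both directions. The CTLN of $G$ is the system $dx/dt=-x+[Wx+\theta\mathbf 1]_+$, where $[\,\cdot\,]_+=\max\{\cdot,0\}$ acts on each coordinate and

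$$
W_{ij}=\begin{cases}0&\text{if } i=j,\\ -1+\varepsilon&\text{if } j\to i,\\ -1-\delta&\text{otherwise.}\end{cases}
$$

Throughout, we fix $\theta>0$, $\delta>0$ and $0<\varepsilon<1$. This includes the whole legal range $0<\varepsilon<\delta/(1+\delta)$ of [1], and it makes every entry of $W$ nonpositive. A *fixed point* of $G$ is a solution of

$$
x=[Wx+\theta\mathbf 1]_+ . \tag{1}
$$

Such a vector is nonnegative, and it is nonzero because $\theta>0$. Its *support* is $\{j: x_j>0\}$, and $\operatorname{FP}(G)$ is the set of all these supports. The subgraph induced on $\tau\subseteq[n]$ is written $G|_\tau$. Its matrix is the principal submatrix $W_\tau$.

**Cyclic unions**

Partition the nodes into nonempty *components* $\tau_1,\dots,\tau_N$, with indices read modulo $N$. In a *cyclic union*, the edges between components are exactly all the edges from $\tau_i$ to $\tau_{i+1}$, for each $i$. Curto, Geneson and Morrison [2] showed that the fixed point supports of a cyclic union are exactly the unions of one support from each $\operatorname{FP}(G|_{\tau_i})$. The next two architectures, both taken from [1], relax this construction in different ways.

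**Directional cycles**

For $j\in\alpha\subseteq[n]$, a node $k$ *graphically dominates $j$ with respect to $\alpha$* if

$$
j\to k,\qquad\text{and}\qquad \ell\to j\ \Rightarrow\ \ell\to k\quad\text{for every }\ell\in\alpha. \tag{2}
$$

For $j\in\alpha$ this is equivalent to the three-part definition in [1, 2]. Indeed, since there are no loops, the case $\ell=j$ is vacuous, and the case $\ell=k$ says that $k\not\to j$ if $k\in\alpha$.

A graph whose nodes are split into disjoint nonempty sets $\omega,\tau$ is *directional, with direction $\omega\to\tau$*, if every node set $\alpha$ that meets $\omega$ contains some $j\in\omega$ that is graphically dominated with respect to $\alpha$. We call $G$ a *directional cycle* if

- each $G|_{\tau_i\cup\tau_{i+1}}$ is directional with direction $\tau_i\to\tau_{i+1}$, and
- each edge is *internal* (within one $\tau_i$), *forward* (from $\tau_i$ to $\tau_{i+1}$) or *backward* (from $\tau_{i+1}$ to $\tau_i$).

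These conditions force $N\ge3$ (Remark 2.2), so the three kinds of edge are distinct.

**Theorem 1.1** (directed cycles in fixed point supports). *If $G$ is a directional cycle and $\sigma\in\operatorname{FP}(G)$, then $G|_\sigma$ has a directed cycle that uses no backward edge and passes through all of $\tau_1,\dots,\tau_N$ in cyclic order.*

Ignoring the directions of the edges gives Theorem 1.2 of [1]. In both theorems the cycle may go around the components more than once, and this cannot be avoided (Example 2.3).

**Simply-embedded partitions**

A partition $\{\tau_1|\cdots|\tau_N\}$ is *simply-embedded* if, for each $i$, every node outside $\tau_i$ sends edges either to all of $\tau_i$ or to none of it. The next statement is Theorem 1.4 of [1].

**Theorem 1.2** (restriction to components). *If $\{\tau_1|\cdots|\tau_N\}$ is a simply-embedded partition of $G$ and $\sigma\in\operatorname{FP}(G)$, then each $\sigma\cap\tau_i$ is empty or belongs to $\operatorname{FP}(G|_{\tau_i})$.*

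**Simply-embedded directional cycles**

When one partition has both properties, the components determine $\operatorname{FP}(G)$.

**Theorem 1.3** (fixed points of simply-embedded directional cycles). *Suppose that $G$ is a directional cycle and that its partition into components $\{\tau_1|\cdots|\tau_N\}$ is simply-embedded. Then for every $\sigma\subseteq[n]$,*

$$
\sigma\in\operatorname{FP}(G)\quad\Longleftrightarrow\quad \sigma\cap\tau_i\in\operatorname{FP}(G|_{\tau_i})\ \text{ for all } i\in[N].
$$

The implication $\Rightarrow$ is Theorem 1.5 of [1]. The equivalence is Conjecture 1.6 of [1], where it is proved when each component has a unique fixed point.

**Relation to earlier proofs**

The proofs in [1] rely on the theory of Cramer determinants developed in [2], and so assume that these determinants are nonzero. The table shows what replaces each step.

| Step | Argument in [1, 2] | Argument here |
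|---|---|---|
| Domination excludes a support | Deduced from the general domination theorem, stated in terms of Cramer determinants | One inequality from (1) |
| A support contains a cycle | A pull-back lemma, iterated around the graph and closed up by pigeonhole | One choice of a strongly connected component and one use of directionality |
| A support restricts to component supports | The sign conditions theorem and a block determinant factorization | Division of (1) by a positive scalar |

Several ideas here come from earlier work. Lemma 2.1 is the graphical domination rule of [2]. Its proof compares two rows of $W-I$, as do the notions of domination in [2, 3]; see also [6] for a direct treatment. The observation that domination within two components must be broken by an edge from the preceding component comes from the pull-back lemma of [1]. Our simplification is to delete the backward edges first, after which one use of that observation suffices. The rescaling in Section 3 is the counterpart, for fixed point vectors, of the simply-added factorization in [2].

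Directional covers are studied in [4], and gluing rules for simply-embedded subgraphs and more general couplings in [5, 7]. Our description of [5–7] is from memory, and we claim no priority for the rescaling observation. We know of no earlier proof of the directed conclusion of Theorem 1.1 or of the full converse in Theorem 1.3.

**Roadmap**

Section 2 proves Theorem 1.1, and Section 3 proves Theorems 1.2 and 1.3. No result about threshold-linear networks is assumed. We use Brouwer's theorem, that every continuous map from a closed cube in $\mathbb R^d$ to itself has a fixed point. It is needed only for the converse in Theorem 1.3 and to confirm that the case $N=2$ is empty.

## 2. Directional graphs and cycles

### 2.1. Preliminaries: the domination rule

**Lemma 2.1** (graphical domination [2]). *Let $G$ be any graph, $\sigma\in\operatorname{FP}(G)$ and $j\in\sigma$. If $j\to k$, then some $\ell\in\sigma$ satisfies $\ell\to j$ and $\ell\not\to k$. (Here $\ell=k$ is allowed.)*

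*Proof.* Let $x$ be a fixed point with support $\sigma$. For each node $v$, put

$$
r_v=(Wx)_v+\theta-x_v
=\theta-(1+\delta)\sum_{\ell=1}^n x_\ell+\delta x_v+(\varepsilon+\delta)\sum_{\ell\to v}x_\ell .
$$

By (1), $r_k\le0$ and $r_j=0$. Suppose that no $\ell$ as in the statement exists. Since $j\to k$ and $j\not\to j$, we then have $\sum_{\ell\to k}x_\ell\ge x_j+\sum_{\ell\to j}x_\ell$. Therefore

$$
r_k-r_j\ \ge\ \delta(x_k-x_j)+(\varepsilon+\delta)x_j\ =\ \delta x_k+\varepsilon x_j\ >\ 0,
$$

a contradiction. $\square$

**Remark 2.2.** A directional cycle cannot have $N=1$, because the two parts of a directional graph are disjoint. Suppose $N=2$. By Lemma 2.1, no node of a support $\sigma$ is dominated with respect to $\sigma$. The two directions then give $\sigma\subseteq\tau_1\cap\tau_2=\emptyset$, so $G$ has no fixed point. But Brouwer's theorem, applied to $x\mapsto[Wx+\theta\mathbf 1]_+$ on $[0,\theta]^n$, provides one. Hence $N\ge3$.

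### 2.2. Directional cycles

Recall that every nonempty finite directed graph has a strongly connected component that no edge enters from outside. It may be a single node.

**Proof of Theorem 1.1.** Let $H$ be $G|_\sigma$ with its backward edges deleted. Let $C$ be a strongly connected component of $H$ that no edge of $H$ enters from outside. Choose $i$ with $C\cap\tau_i\ne\emptyset$, and set

$$
\alpha=(C\cap\tau_i)\cup\tau_{i+1}.
$$

Since $G|_{\tau_i\cup\tau_{i+1}}$ is directional, some $j\in C\cap\tau_i$ is dominated by some $k$ with respect to $\alpha$. Lemma 2.1 gives $\ell\in\sigma$ with $\ell\to j$ and $\ell\not\to k$. By (2), $\ell\notin\alpha$.

In particular $\ell\notin\tau_{i+1}$, so the edge $\ell\to j$ is not backward and belongs to $H$. The choice of $C$ gives $\ell\in C$. As $\ell\notin\alpha$, it follows that $\ell\notin\tau_i$. Thus $\ell\to j$ is a forward edge with both ends in $C$.

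A shortest directed path in $H$ from $j$ to $\ell$ completes this edge to a directed cycle. Each edge of the cycle either keeps the component index or raises it by one modulo $N$, and at least one edge raises it. To return to its start, the cycle must therefore pass through every component in cyclic order. $\square$

**Example 2.3.** Let $G$ be the cycle $1\to2\to\cdots\to6\to1$, with $\tau_i=\{i,i+3\}$ for $i=1,2,3$. Each $G|_{\tau_i\cup\tau_{i+1}}$ consists of two disjoint edges, and in this subgraph the head of each edge dominates its tail. So $G$ is a directional cycle. Its only cycle, directed or undirected, goes around the components twice.

## 3. Simply-embedded structure and fixed points

### 3.1. Simply-embedded partitions

Let $\{\tau_1|\cdots|\tau_N\}$ be a simply-embedded partition. For $k\notin\tau_i$, the entry $W_{jk}$ is the same for all $j\in\tau_i$. Hence the number

$$
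c_i(x)=1+\frac1\theta\sum_{k\notin\tau_i}W_{jk}x_k
$$

does not depend on the choice of $j\in\tau_i$. Grouping the rows of (1) by component, we see that $x$ is a fixed point of $G$ if and only if

$$
x_{\tau_i}=\big[\,W_{\tau_i}x_{\tau_i}+c_i(x)\,\theta\mathbf 1\,\big]_+\qquad\text{for all } i\in[N]. \tag{3}
$$

The rest of the network thus acts on a component only by multiplying its external input by a scalar.

**Proof of Theorem 1.2.** Let $x$ be a fixed point with support $\sigma$, and suppose that $x_{\tau_i}\neq0$. Since $W_{\tau_i}x_{\tau_i}\le0$, equation (3) forces $c_i(x)>0$. Dividing (3) by $c_i(x)$ shows that $x_{\tau_i}/c_i(x)$ is a fixed point of $G|_{\tau_i}$. Its support is $\sigma\cap\tau_i$. $\square$

Equation (3) also lets us assemble a fixed point of $G$ from fixed points of the components. This is needed only for the converse in Theorem 1.3.

**Lemma 3.1** (assembling fixed points). *Let $\{\tau_1|\cdots|\tau_N\}$ be a simply-embedded partition of $G$, and choose $\sigma_i\in\operatorname{FP}(G|_{\tau_i})$ for each $i$. Then $\bigcup_{i\in I}\sigma_i\in\operatorname{FP}(G)$ for some nonempty $I\subseteq[N]$.*

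*Proof.* Let $z^i$ be a fixed point of $G|_{\tau_i}$ with support $\sigma_i$. For $t\in[0,1]^N$, define $x(t)\in\mathbb R^n$ by $x(t)_{\tau_i}=t_iz^i$. Since $W\le0$ and $x(t)\ge0$, we have $c_i(x(t))\le1$. So

$$
t\longmapsto\big([c_1(x(t))]_+,\dots,[c_N(x(t))]_+\big)
$$

is a continuous map from $[0,1]^N$ to itself. By Brouwer's theorem it fixes some $t$. We check (3) for $x=x(t)$.

- If $c_i(x)>0$, then $t_i=c_i(x)$. The $i$th equation of (3) is then $z^i=[W_{\tau_i}z^i+\theta\mathbf 1]_+$ multiplied by $t_i$.
- If $c_i(x)\le0$, then $t_i=0$, and both sides of the $i$th equation vanish.

Thus $x$ is a fixed point of $G$. Its support is $\bigcup_{i\in I}\sigma_i$ with $I=\{i:t_i>0\}$, and $I$ is nonempty because fixed points are nonzero. $\square$

### 3.2. Simply-embedded directional cycles

**Proof of Theorem 1.3.** ($\Rightarrow$) Let $\sigma\in\operatorname{FP}(G)$. Each $\sigma\cap\tau_i$ is nonempty by Theorem 1.1, so it lies in $\operatorname{FP}(G|_{\tau_i})$ by Theorem 1.2.

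($\Leftarrow$) Apply Lemma 3.1 to the sets $\sigma_i=\sigma\cap\tau_i$, obtaining $\bigcup_{i\in I}\sigma_i\in\operatorname{FP}(G)$. By Theorem 1.1 this support meets every component. Hence $I=[N]$, and the support is $\sigma$. $\square$

The converse extends the reasoning of [1, Proposition 1.7], where a fixed point is known to exist and all candidates but one are excluded. Lemma 3.1 makes this reasoning available for each choice of component supports separately.

**Example 3.2.** A cyclic union with $N\ge3$ has a simply-embedded partition. It is also a directional cycle, since within $G|_{\tau_i\cup\tau_{i+1}}$ every node of $\tau_{i+1}$ dominates every node of $\tau_i$. Theorem 1.3 therefore recovers the cyclic union theorem of [2] for $N\ge3$.

For an example with a backward edge, take the cyclic union of the node $\{1\}$, the bidirectionally connected pair $\{2,3\}$ and the unconnected pair $\{4,5\}$, and add the edge $2\to1$. The partition is still simply-embedded. Only the subgraph on $\{1,2,3\}$ has changed, and there node $3$ still dominates node $1$. The components have supports $\{1\}$, $\{23\}$ and $\{4,5,45\}$, where $23$ stands for $\{2,3\}$ and so on. Hence $\operatorname{FP}(G)=\{1234,\,1235,\,12345\}$.

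## 4. Conclusion

Each of the two structural hypotheses has a direct effect on the fixed points. Directionality places a forward edge on a directed cycle of active neurons, so every component is active. A simply-embedded partition makes the activity of each active component a multiple of one of its own fixed points. These facts give the three theorems of [1], and with Brouwer's theorem they determine $\operatorname{FP}(G)$ for every simply-embedded directional cycle in terms of its components. The results concern fixed points only, and do not establish the cyclic flow of activity seen in the simulations of [1].
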